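# ON UNIFORMLY BOUNDED HIGHER ORDER DELTA ESTIMATORS FOR ANY MEASURE WITH FINITE MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mu$ be any probability measure on $\mathbb R^d$ with finite moments, and let $1\le p<\infty$ and $\varepsilon>0$. For each $m$ we construct a generalized kernel that reproduces the polynomials of degree at most $m$ and whose majorized operator has norm at most $1+\varepsilon$ in $L_p(\mu)$. Its rank exceeds the dimension of those polynomials by a factor depending only on $d$ and $\varepsilon$. The bias of the resulting delta estimator is at most $2+\varepsilon$ times the error of best polynomial approximation. When $p=1$ and $\mu$ has infinite support, delta estimators are minimax, up to a factor depending only on $d$, over the densities within a given distance of the polynomials of degree $m\ge2$. The construction also yields a linear regression estimator that needs no knowledge of the design and has a distribution-free $L_p$ risk bound for bounded responses.

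**Keywords:** Delta estimators; Universal unbiasedness; Higher order kernels; De la Vallée Poussin kernels; Change of density; Minimax risk.

## 1. INTRODUCTION

Suppose that $X_1,\dots,X_n$ are independent observations in $\mathbb R^d$, with density $f$ with respect to a known measure $\mu$. A generalized kernel $K_m$ determines a delta estimator and its expected value,

$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_m(x,X_i),\qquad \alpha_m(f;x)=\int K_m(x,z)f(z)\,\mu(dz).$$

The operator with kernel $|K_m|$ is called the majorized operator and is written $\lfloor\alpha\rfloor_m$.

These estimators go back to Whittle (1958) and Walter and Blum (1979). Delgado and Vidal (1999) study their bias in $L_p(\mu)$ for a general $\mu$. Their first condition for universal asymptotic unbiasedness is that the operators $\lfloor\alpha\rfloor_m$ be uniformly bounded. For Lebesgue measure they obtain faster rates from kernels that reproduce polynomials. They propose to build such kernels by multiplying a given kernel by a polynomial, and point out that the equations for this polynomial may have no solution. They also note that their approach to regression requires the distribution of the regressors to be known.

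Three requirements thus compete. The kernel should be of high order, its majorized operator should be bounded, and its variance should be no larger than the order makes necessary. Orthonormal polynomial series meet the first and the third, but their $L_1$ norms are unbounded even in the Legendre case.

On the circle the three requirements are reconciled by the de la Vallée Poussin kernel; see Hasminskii and Ibragimov (1990) for the role of such approximation tools in density estimation. Analogues are known for classical weights (Petrushev and Xu (2005), Occorsio and Themistoclakis (2024)), and on spaces with regular volume growth and heat kernel bounds (Filbir and Mhaskar (2011), Cleanthous et al. (2020)). Recent work on irregular supports obtains rates under geometric or regularity conditions (Bertin and Klutchnikoff (2026), Bentancur et al. (2026)). We know of no earlier construction that covers all measures. General Banach space arguments do not provide one: an operator of bounded norm on $L_1$ that fixes a given subspace may need a rank exponential in the dimension of that subspace (Figiel et al. (1988)).

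The purpose of this paper is to show that, for polynomials, no regularity of $\mu$ is needed. The measure may be discrete, singular or non-doubling, and none of our constants depends on it.

Unless otherwise stated, $\mu$ is a Borel probability measure on $\mathbb R^d$ with finite moments of all orders. Functions are considered on its support $S$, and $\|\cdot\|_p$ is the norm of $L_p(\mu)$. Let $\Pi_j$ be the space of polynomials of total degree at most $j$. Its dimension is $N_j=\binom{j+d}{d}$, and its dimension as a subspace of $L_p(\mu)$ is denoted by $D_j$. We write

$$e_m(f)_p=\inf_{q\in\Pi_m}\|f-q\|_p .$$

**Definition 1** *A kernel $K_m$ reproduces $\Pi_m$ if $\alpha_m(q;x)=q(x)$ for all $q\in\Pi_m$ and $x\in S$. Equivalently, $\alpha_m(1;x)=1$ and $\alpha_m((z-x)^\nu;x)=0$ on $S$ for all multi-indices $\nu$ with $1\le|\nu|\le m$.*

Section 2 constructs the kernels and bounds their bias. Section 3 gives risk bounds and a matching minimax lower bound in $L_1$. Section 4 relates the construction to classical estimators, and Section 5 treats regression. All proofs are collected in Section 6.

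## 2. A BIAS REDUCTION TECHNIQUE FOR GENERAL MEASURES

Fix $1\le p<\infty$ and integers $m,k\ge1$, and put

$$s=km,\qquad \Lambda=(1+1/k)^d .$$

The kernel is built from two bases, which have to be chosen together. Below, $|\cdot|$ is the Euclidean norm and a prime denotes transposition. Symmetric matrices are compared in the positive semidefinite order.

**Proposition 1** *There exist a basis $u=(u_1,\dots,u_{N_s})'$ of $\Pi_s$, and polynomials $v=(v_1,\dots,v_{D_{m+s}})'$ forming a basis of $\Pi_{m+s}$ in $L_p(\mu)$, with the following property. If*

$$a=\frac{u}{|u|},\qquad b=\frac{v}{|v|},\qquad F=\frac{|v|}{|u|},\qquad d\theta=F^p\,d\mu,$$

*then*

$$\int bb'\,d\theta=I,\qquad \int aa'\,d\theta\le\Lambda I. \tag{1}$$

Neither $u$ nor $v$ vanishes on $S$, because both spans contain the constants. For fixed $u$, the first relation in (1) is the change of density of Lewis (1978). For fixed $\theta$, the second is a relaxed form of the normalization of Tyler (1987). The point of the proposition is that both can hold at once, although each basis changes the measure under which the other is normalized.

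Define

$$K_m(x,z)=\frac{u(x)'u(z)}{|u(x)|^2}\cdot v(x)'v(z)\cdot\omega(z),\qquad \omega=\frac{|v|^{p-2}}{|u|^p}. \tag{2}$$

The last two factors form the kernel of an orthogonal polynomial projection for the modified measure $\omega\,d\mu$. The first factor is a polynomial in $z$ that equals one at $z=x$, like the multiplier of Delgado and Vidal (1999, Section 4). Products of two Dirichlet kernels are a classical device on groups (Rudin (1962, Section 2.6)), and Bos and Vianello (2019) compare reproducing kernels of two degrees in a related way.

**Theorem 1** *For every probability measure $\mu$ on $\mathbb R^d$ with finite moments, every $1\le p<\infty$ and all $m,k\ge1$, the kernel (2) has the following properties.*

(i) *It reproduces $\Pi_m$.*

(ii) *As operators on $L_p(\mu)$,*
$$\|\lfloor\alpha\rfloor_m\|\le\Lambda^{1/2},\qquad \|\alpha_m\|\le\Lambda^{|1/p-1/2|}.$$

(iii) *The rank of $\alpha_m$ is at most $(2k+1)^dD_m$.*

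(iv) *If $p\le2$, then for every measurable $\varphi\ge0$,*
$$\Big\|\Big(\int K_m(\cdot,z)^2\varphi(z)\,\mu(dz)\Big)^{1/2}\Big\|_p^2\le D_{m+s}\,\|\varphi\|_{p/(2-p)},$$
*where $p/(2-p)=\infty$ for $p=2$. Moreover, $D_{m+s}\le(k+1)^dD_m$.*

Any kernel satisfying (i) has rank at least $D_m$, so (iii) is of optimal order for fixed $d$ and $k$.

**Corollary 1** *For every $f\in L_p(\mu)$,*

$$\|\alpha_m(f)-f\|_p\le\big(1+\Lambda^{|1/p-1/2|}\big)\,e_m(f)_p. \tag{3}$$

*In particular, if polynomials are dense in $L_p(\mu)$, the estimator is universally asymptotically unbiased as $m\to\infty$.*

**Remark 1** *The constant in (3) tends to $2$ as $k\to\infty$. For $p=1$ and nonatomic $\mu$, no operator of finite rank achieves a constant below $2$. Indeed, such operators satisfy the Daugavet equation $\|I-\alpha\|=1+\|\alpha\|$ (Abramovich and Aliprantis (2002, Chap. 11)), and an inequality of the form (3) forces $\alpha(1)=1$.*

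**Remark 2** *Polynomials are dense in $L_p(\mu)$ if $\int e^{|x|}\mu(dx)<\infty$. Given any nonzero $\sigma$-finite measure $\mu_0$, choose $w>0$ so that $d\mu=w^pd\mu_0$ is a probability measure with this property. The map $f\mapsto f/w$ is an isometry of $L_p(\mu_0)$ onto $L_p(\mu)$. Hence $w(x)K_m(x,z)w(z)^{p-1}$ satisfies (i)–(iii) and (3) in $L_p(\mu_0)$, with $w\Pi_m$ in place of $\Pi_m$, and it is universally asymptotically unbiased.*

**Remark 3** *The function $\alpha_m(f)$ need not be a polynomial. It is a polynomial of degree at most $(2k+1)m$ divided by the fixed positive polynomial $|u|^2$.*

## 3. GLOBAL RATES OF CONVERGENCE

Part (iv) of Theorem 1 controls the random error of the estimator.

**Theorem 2** *Let $1\le p\le2$ and let $\widehat f_n$ have kernel (2). For every density $f\in L_{p/(2-p)}(\mu)$,*

$$\big(E\|\widehat f_n-f\|_p^p\big)^{1/p}\le\big(1+\Lambda^{1/p-1/2}\big)e_m(f)_p+\sqrt{\frac{(k+1)^dD_m\,\|f\|_{p/(2-p)}}{n}} .$$

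*In particular, for $p=1$ and every density $f$,*

$$E\|\widehat f_n-f\|_1\le\big(1+\Lambda^{1/2}\big)e_m(f)_1+\sqrt{\frac{(k+1)^dD_m}{n}} . \tag{4}$$

*In this case $\|\widehat f_n-f\|_1$ exceeds the right hand side of (4) by more than $t>0$ with probability at most $\exp(-nt^2/(2\Lambda))$.*

Let $p=1$ and keep $k$ fixed. If polynomials are dense, the estimator is therefore strongly consistent for every density as soon as $m_n\to\infty$ and $D_{m_n}/n\to0$. If $e_m(f)_1=O(m^{-\beta})$, the choice $m_n\asymp n^{1/(2\beta+d)}$ gives the rate $n^{-\beta/(2\beta+d)}$.

A bound of the same order as (4) is available for the minimum distance estimator, which is nonlinear; see Yatracos (1985) and Devroye and Lugosi (2001). Theorem 2 attains it with the sample average of a fixed kernel. The next result shows that no estimator can improve the order of either term, for any measure of infinite support. Let $\mathcal F(m,\delta)$ be the set of densities with $e_m(f)_1\le\delta$.

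**Theorem 3** *There is a constant $c_d>0$, depending only on $d$, with the following property. Let $\mu$ have finite moments and infinite support, and let $m\ge2$, $n\ge1$ and $0\le\delta\le1$. Put $r=\min\{1,\ \delta+\sqrt{D_m/n}\}$. Then*

$$c_d\,r\le\inf_{\text{all }\widetilde f_n}\ \sup_{f\in\mathcal F(m,\delta)}E\|\widetilde f_n-f\|_1\le\inf_{\text{delta }\widehat f_n}\ \sup_{f\in\mathcal F(m,\delta)}E\|\widehat f_n-f\|_1\le(1+2^{d/2})\,r .$$

Up to constants, the minimax risk over these classes depends on $\mu$ only through the integer $D_m$.

## 4. SOME EXAMPLES

### 4.1. SINGULAR INTEGRALS ON THE CIRCLE

Let $\mu$ be uniform on the unit circle of $\mathbb R^2$. Take for $v$ the orthonormal trigonometric system of degree $m+s$. Take for $u$ the system of degree $s$, completed by polynomials vanishing on the circle and scaled so that $\omega=1$. Then (1) holds, and in angular coordinates

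$$K_m(x,z)=\frac{\mathcal D_s(x-z)\,\mathcal D_{m+s}(x-z)}{2s+1},\qquad \mathcal D_j(t)=\frac{\sin((j+\frac12)t)}{\sin(t/2)} .$$

This is the de la Vallée Poussin kernel.

### 4.2. HIGHER ORDER HISTOGRAMS

Let $p=1$, and split $S$ into $L$ Borel cells of positive measure and arbitrary shape. Let $K_m^A$ be the kernel (2) for $\mu$ conditioned on the cell $A$. Use the kernel that equals $K_m^A/\mu(A)$ on each $A\times A$ and vanishes elsewhere.

By (3), the bias is at most $1+\Lambda^{1/2}$ times the error of best approximation by piecewise polynomials of degree $m$ on these cells. By Theorem 1(iv), the expected random error is at most

$$\sum_A\sqrt{N_{m+s}\Pr(X_1\in A)/n}\le\sqrt{L\,N_{m+s}/n}.$$

For Lebesgue measure on the line, Hao et al. (2022) obtain an approximation factor close to $2$ with a nonlinear estimator, which also selects the cells.

### 4.3. ORTHONORMAL SERIES

The kernel (2) depends on $p$. In contrast with the case of the circle, this cannot be avoided.

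**Proposition 2** *Let $1\le p<q\le\infty$, $C<\infty$ and $R\in\mathbb N$. There is a finitely supported probability measure $\mu$ on $[0,1]$ such that every linear operator that fixes the function $x$, and has norm at most $C$ in both $L_p(\mu)$ and $L_q(\mu)$, has rank greater than $R$.*

A symmetric kernel has the same norm in $L_p(\mu)$ as in its dual. Hence, for $p\ne2$, symmetric kernels cannot reproduce $\Pi_1$ with norm and rank bounded independently of $\mu$. This excludes all weighted orthonormal series $\sum_jc_j\psi_j(x)\psi_j(z)$, whatever the summation method.

## 5. ON REGRESSION CURVES WITH UNKNOWN DESIGN

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample from $(X,Y)$, and let $g(x)=E[Y\mid X=x]$. The distribution $P^X$ of $X$ is unknown and arbitrary. Since Theorem 1 needs no regularity, it can be applied to the empirical measure of the regressors together with the evaluation point. Adding the evaluation point with a null response is an idea from least squares prediction; see Forster and Warmuth (2002).

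Fix $1\le p<\infty$ and put

$$\rho_n=\Big(\frac{N_{m+s}}{n+1}\Big)^{1/\max\{p,2\}} .$$

Given points $x_0,\dots,x_n$, consider the matrices $W=(W_{ij})_{0\le i,j\le n}$ such that:

**R.1.** $\sum_jW_{ij}q(x_j)=q(x_i)$ for all $i$ and all $q\in\Pi_m$.

**R.2.** The matrix $(|W_{ij}|)$ has norm at most $\Lambda^{1/2}$ on $\ell_p$.

**R.3.** $(n+1)^{-1}\sum_i\big(\sum_jW_{ij}^2\big)^{p/2}\le\rho_n^p$.

These conditions define a compact convex set. For $p=1$ they are linear and second order cone constraints.

**Theorem 4** *Conditions R.1–R.3 have a solution for all $x_0,\dots,x_n\in\mathbb R^d$. Let $W(x_0,\dots,x_n)$ be the solution of least Euclidean norm, and define*

$$\widehat g_n(x)=\sum_{j=1}^nW_{0j}(x,X_1,\dots,X_n)\,Y_j .$$

(i) *For every distribution of $(X,Y)$ with $|Y|\le L$,*
$$\Big(E\|\widehat g_n-g\|^p_{L_p(P^X)}\Big)^{1/p}\le(1+\Lambda^{1/2})\inf_{q\in\Pi_m}\|g-q\|_{L_p(P^X)}+C_pL\rho_n,$$
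*where $C_p$ depends only on $p$, and $C_p=2$ for $p\le2$.*

(ii) *Let $k$ be fixed, $m_n\to\infty$ and $m_n^d/n\to0$. If $X$ is bounded and $E|Y|^p<\infty$, then $E\|\widehat g_n-g\|^p_{L_p(P^X)}\to0$.*

Applying the arctangent to each coordinate makes any $X$ bounded, without loss of information. After this transformation, (ii) holds for every distribution with $E|Y|^p<\infty$. Thus, for the chosen $p$, a global polynomial smoother that is linear in the responses is universally consistent, as the local averages of Stone (1977) are.

## 6. PROOFS

### 6.1. PROOFS OF SECTION 2

The algebraic input is a weak form of the growth bound of Macaulay (1927). For a space $U$ of polynomials, let $\Pi_lU$ be the span of the products of elements of $\Pi_l$ and $U$.

**Lemma 1** *If $U\subset\Pi_j$ has codimension $r$, then $\Pi_lU$ has codimension at most $rN_{j+l}/N_j$ in $\Pi_{j+l}$. Consequently,*

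$$D_{j+l}\le(1+l/j)^dD_j,\qquad j\ge1. \tag{5}$$

**Proof.** By iteration it suffices to take $l=1$. Identify $\Pi_j$ with the homogeneous polynomials of degree $j$ in $d+1$ variables, and order the monomials lexicographically. The dimension of a subspace is the number of distinct leading monomials of its nonzero elements.

Let $Z$ be the set of exponents of degree $j$ that are not leading exponents for $U$. Let $Z^+$ be the corresponding set of degree $j+1$ for $\Pi_1U$. If $\nu\in Z^+$ and $\nu_i>0$, then lowering $\nu_i$ by one gives an element of $Z$. Therefore

$$(j+1)\,\#Z^+=\sum_{\nu\in Z^+}\sum_{i=0}^d\nu_i\le\sum_{\gamma\in Z}\sum_{i=0}^d(\gamma_i+1)=(j+d+1)\,r .$$

Since $(j+d+1)/(j+1)=N_{j+1}/N_j$, the first claim follows.

For (5), let $U$ consist of the elements of $\Pi_j$ that vanish on $S$. Then $r=D_j$, and the elements of $\Pi_lU$ also vanish on $S$. Finally, $N_{j+l}/N_j=\prod_{i=1}^d(1+l/(j+i))\le(1+l/j)^d$. ■

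**PROOF OF PROPOSITION 1.**

Write $N=N_s$, $D=D_{m+s}$ and $\Lambda_0=N_{m+s}/N_s$. Then $\Lambda_0<\Lambda$ and $D\le\Lambda_0N$. Let $\bar u$ be the vector of monomials of degree at most $s$. Let $\bar v$ be a basis of $\Pi_{m+s}$ in $L_p(\mu)$ with first coordinate $1$. For positive definite matrices $A$ and $B$, of orders $N$ and $D$, define

$$J(A,B)=\frac2p\int\Big(\frac{\bar v'B\bar v}{\bar u'A\bar u}\Big)^{p/2}d\mu-\log\det B+\Lambda\log\det A-\operatorname{tr}A .$$

Locally uniformly in $(A,B)$, the integrand and its first derivatives are bounded by a multiple of $|\bar v|^p$. So $J$ is continuously differentiable. We find a critical point by minimizing in $B$ and then maximizing in $A$.

*Step 1. The minimum in $B$ is attained at a unique point.*

The coordinates of $\bar v$ are linearly independent in $L_p(\mu)$, so

$$c_0=\min_{|y|=1}\int|y'\bar v|^p|\bar u|^{-p}d\mu>0 .$$

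The first two terms of $J$ are at least $(2c_0/p)(\|B\|/\|A\|)^{p/2}-\log\det B$, where the norms are spectral norms. This tends to $+\infty$ when $\|B\|\to\infty$ or $B$ approaches a singular matrix, uniformly for $A$ in compact sets of positive definite matrices. Hence minimizers exist, and locally in $A$ they stay in a compact set of positive definite matrices.

Suppose that $B_0\ne B_1$ are both minimizers. By simultaneous diagonalization they are joined by a path $B_t=C'\operatorname{diag}(e^{t\lambda_l})C$, $0\le t\le1$, with $C$ invertible and some $\lambda_l\ne0$. Along this path $\log\det B_t$ is affine. Put $w=C\bar v$ and

$$\ell_x(t)=\log\sum_lw_l(x)^2e^{t\lambda_l}.$$

The derivatives $\dot\ell_x$ and $\ddot\ell_x$ are the mean and the variance of the $\lambda_l$ under weights proportional to $w_l(x)^2e^{t\lambda_l}$. Thus

$$\frac{d^2}{dt^2}e^{p\ell_x/2}=e^{p\ell_x/2}\Big(\frac p2\ddot\ell_x+\frac{p^2}4\dot\ell_x^2\Big)\ge0 .$$

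The inequality is strict whenever $w_l(x)\neq0$ for some $l$ with $\lambda_l\ne0$, and this happens on a set of positive measure. So $t\mapsto J(A,B_t)$ is strictly convex, which is a contradiction.

Denote the minimizer by $B(A)$. Uniqueness and the local compactness above show that $B(A)$ is continuous. Hence so is $\Psi(A)=J(A,B(A))$.

*Step 2. The function $\Psi$ attains its maximum.*

For each $|\nu|\le m$ there is an $N\times D$ matrix $M_\nu$ with $x^\nu\bar u(x)=M_\nu\bar v(x)$ on $S$. For positive semidefinite $A$ put

$$\Phi(A)=\sum_{|\nu|\le m}M_\nu'AM_\nu .$$

The map $\Phi$ is linear and order preserving, and on $S$

$$\bar v'\Phi(A)\bar v=(\bar u'A\bar u)\sum_{|\nu|\le m}x^{2\nu}. \tag{6}$$

We need a lower bound for $\det\Phi(A)$. Let $R$ be an orthogonal projection of $\mathbb R^N$ whose null space has dimension $r<N$, and let $U=\{y'\bar u:\ y\in\operatorname{range}R\}$. The range of $\Phi(R)$ is spanned by the vectors $M_\nu'y$ with $y\in\operatorname{range}R$. These are the coordinate vectors of the polynomials $x^\nu y'\bar u$ in the basis $\bar v$. By Lemma 1, and because restriction to $S$ cannot increase a codimension, the null space of $\Phi(R)$ has dimension at most $\Lambda_0r$.

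It follows that the $l$-th smallest eigenvalue of $\Phi(R)$ is positive whenever $\Lambda_0r<l\le D$. The projections of each rank form a compact set, so all these eigenvalues are bounded below by a single constant $c_1>0$.

Now let $A$ have eigenvalues $0<t_1\le\dots\le t_N$. For each $r<N$ we have $A\ge t_{r+1}R$ for some projection $R$ as above. Taking $r+1=\lceil l/\Lambda_0\rceil$, we find that the $l$-th smallest eigenvalue of $\Phi(A)$ is at least $c_1t_{\lceil l/\Lambda_0\rceil}$. The function $y\mapsto\log^+(1/t_{\lceil y/\Lambda_0\rceil})$ is nonincreasing, so

$$-\log\det\Phi(A)\le-D\log c_1+\int_0^{\Lambda_0N}\log^+\frac1{t_{\lceil y/\Lambda_0\rceil}}\,dy=-D\log c_1+\Lambda_0\sum_{i=1}^N\log^+\frac1{t_i}.$$

By (6), the integral in $J(A,\Phi(A))$ is finite and does not depend on $A$. Therefore

$$\Psi(A)\le J(A,\Phi(A))\le\text{const}+\sum_{i=1}^N\Big(\Lambda_0\log^+\frac1{t_i}+\Lambda\log t_i-t_i\Big).$$

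Since $\Lambda>\Lambda_0$, each summand is bounded above and tends to $-\infty$ as $t_i\to0$ or $t_i\to\infty$. Hence $\Psi$ attains its maximum at a positive definite matrix.

*Step 3. The first order conditions.*

Let $A$ be a maximizer and $B=B(A)$. Then $\partial_BJ(A,B)=0$. For the other derivative we use the argument of Danskin (1966). If $H$ is symmetric and $A_t=A+tH$ with $t>0$ small, then

$$0\ge\Psi(A_t)-\Psi(A)\ge J(A_t,B(A_t))-J(A,B(A_t)).$$

Divide by $t$ and let $t\downarrow0$. By the mean value theorem and the continuity of $B(\cdot)$, the derivative of $J(\cdot,B)$ at $A$ in the direction $H$ is nonpositive. As $H$ is arbitrary, $\partial_AJ(A,B)=0$.

Put $u=A^{1/2}\bar u$ and $v=B^{1/2}\bar v$. The two conditions read

$$\int F^p\,\frac{\bar v\bar v'}{|v|^2}\,d\mu=B^{-1},\qquad\int F^p\,\frac{\bar u\bar u'}{|u|^2}\,d\mu=\Lambda A^{-1}-I .$$

Multiply them on both sides by $B^{1/2}$ and $A^{1/2}$, respectively. This gives $\int bb'd\theta=I$ and $\int aa'd\theta=\Lambda I-A\le\Lambda I$. ■

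The constants $c_0$ and $c_1$ depend on $\mu$ and $m$. They serve only to show that the critical point exists, and they do not appear in (1).

**PROOF OF THEOREM 1.**

(i) The first relation in (1) says that $\int vv'\omega\,d\mu=I$. Hence

$$\int v(x)'v(z)\,h(z)\,\omega(z)\,\mu(dz)=h(x),\qquad h\in\Pi_{m+s},\ x\in S .$$

For fixed $x$ and $q\in\Pi_m$, apply this to $h(z)=q(z)\,u(x)'u(z)/|u(x)|^2$, which satisfies $h(x)=q(x)$.

(ii) Introduce the symmetric kernel $\kappa(x,z)=a(x)'a(z)\cdot b(x)'b(z)$. Then

$$K_m(x,z)=F(x)\,\kappa(x,z)\,F(z)^{p-1}. \tag{7}$$

By (1), for each $x\in S$,

$$\int(b(x)'b(z))^2\theta(dz)=1,\qquad\int(a(x)'a(z))^2\theta(dz)\le\Lambda .$$

The Cauchy–Schwarz inequality, the bound $|a(x)'a(z)|\le1$, and the trace of the first relation in (1) give, respectively,

$$\int|\kappa(x,z)|\,\theta(dz)\le\Lambda^{1/2},\qquad\int\kappa(x,z)^2\,\theta(dz)\le1,\qquad\theta(S)=D_{m+s}. \tag{8}$$

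The map $f\mapsto f/F$ is an isometry of $L_p(\mu)$ onto $L_p(\theta)$. By (7), it turns $\alpha_m$ and $\lfloor\alpha\rfloor_m$ into the integral operators with kernels $\kappa$ and $|\kappa|$ with respect to $\theta$. By (8) and symmetry, both have norm at most $\Lambda^{1/2}$ on $L_1(\theta)$ and on $L_\infty(\theta)$, and hence on $L_p(\theta)$.

Let $Q$ be the orthogonal projection of $L_2(\theta)$ onto the span of the coordinates of $b$. Its kernel is $b(x)'b(z)$, so

$$\iint\kappa(x,z)h(x)h(z)\,\theta(dx)\theta(dz)=\sum_i\|Q(a_ih)\|_{L_2(\theta)}^2 .$$

This lies between $0$ and $\sum_i\|a_ih\|^2_{L_2(\theta)}=\|h\|^2_{L_2(\theta)}$. Thus $\kappa$ defines a contraction of $L_2(\theta)$. The three bounds also hold for complex functions, and the Riesz–Thorin theorem gives $\|\alpha_m\|\le\Lambda^{|1/p-1/2|}$.

(iii) By (2),

$$|u(x)|^2\alpha_m(f;x)=\sum_{i,l}u_i(x)v_l(x)\int u_iv_l\,\omega f\,d\mu .$$

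The integrals are finite, because $|u_iv_l\omega|\le F^{p-1}$ and $F\in L_p(\mu)$. So the rank is at most $D_{m+2s}$, and $D_{m+2s}\le(2k+1)^dD_m$ by (5).

(iv) Write $D=D_{m+s}$ and

$$V(x)=\int\kappa(x,z)^2F(z)^{2p-2}\varphi(z)\,\mu(dz).$$

By (7), the quantity to be bounded equals $(\int V^{p/2}d\theta)^{2/p}$. By Hölder's inequality and (8), this is at most $D^{2/p-1}\int V\,d\theta$. Using (8) and Hölder's inequality again,

$$\int V\,d\theta\le\int F^{2p-2}\varphi\,d\mu\le D^{2-2/p}\,\|\varphi\|_{p/(2-p)} .$$

The two powers of $D$ multiply to $D$. The bound $D\le(k+1)^dD_m$ is (5). ■

**PROOF OF COROLLARY 1.**

For $q\in\Pi_m$ we have $\alpha_m(f)-f=\alpha_m(f-q)-(f-q)$. Apply Theorem 1(ii). ■

### 6.2. PROOFS OF SECTION 3

**PROOF OF THEOREM 2.**

Since $p\le2$,

$$E|\widehat f_n(x)-\alpha_m(f;x)|^p\le\Big(\frac1n\int K_m(x,z)^2f(z)\,\mu(dz)\Big)^{p/2}.$$

Integrate in $x$, apply Theorem 1(iv) with $\varphi=f$, and add the bias bound (3) by Minkowski's inequality.

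For $p=1$, relations (7) and (8) give $\int|K_m(x,z)|\,\mu(dx)\le\Lambda^{1/2}$ for all $z\in S$. Changing one observation therefore changes $\|\widehat f_n-f\|_1$ by at most $c=2\Lambda^{1/2}/n$. By the inequality of McDiarmid (1989), such a function exceeds its mean by $t$ with probability at most $\exp(-2t^2/(nc^2))$. ■

**PROOF OF THEOREM 3.**

The upper bound follows from (4) with $k=1$, together with the fact that the null kernel has risk $1$. For the lower bound we need many polynomial densities that are well separated and have bounded likelihood ratios. Localized bumps are not available for a general measure, and the following lemma replaces them.

**Lemma 2** *Let $j\ge1$ and $G=D_j\ge2$. There exist a density $f_0\in\Pi_{2j}$ and functions $h_1,\dots,h_M$, with $M\ge e^G$, such that*

$$|h_i|\le1,\qquad f_0h_i\in\Pi_{2j},\qquad\int f_0h_i\,d\mu=0,\qquad\|f_0(h_i-h_l)\|_1\ge c\quad(i\ne l),$$

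*where $c>0$ depends only on $d$.*

**Proof.** Let $\psi=(\psi_1,\dots,\psi_G)'$ be an orthonormal basis of $\Pi_j$ in $L_2(\mu)$ with $\psi_1=1$. Put $f_0=|\psi|^2/G$ and $dP_0=f_0\,d\mu$. Consider the Berezin transform

$$T\varphi(x)=G\int\sigma(x,z)\varphi(z)\,P_0(dz),\qquad\sigma(x,z)=\frac{(\psi(x)'\psi(z))^2}{|\psi(x)|^2|\psi(z)|^2}.$$

The kernel $\sigma$ is nonnegative, symmetric and positive semidefinite. Also $\sigma(x,x)=1$ and $T1=1$. So the eigenvalues of $T$ on $L_2(P_0)$ lie in $[0,1]$ and sum to $G$. Since $f_0T\varphi\in\Pi_{2j}$, the rank of $T$ is at most $D_{2j}\le2^dG$.

On the orthogonal complement of the constants, the eigenvalues sum to $G-1\ge G/2$. Those smaller than $\lambda=2^{-d-2}$ contribute at most $G/4$. Hence there are $H\ge G/4$ orthonormal eigenfunctions $\chi_1,\dots,\chi_H$, orthogonal to the constants, with eigenvalues $\lambda_i\ge\lambda$. Define a contraction $\Gamma:L_2(P_0)\to\mathbb R^H$ by

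$$\Gamma\varphi=\Big(\int\chi_i\,T\varphi\,dP_0\Big)_{i\le H}.$$

Let $Z$ be a $G\times G$ matrix of independent standard normal variables, and put $\xi=\psi'Z\psi/|\psi|^2$. This Gaussian process has covariance $\sigma$. The coordinates of $\Gamma\xi$ are therefore independent, with variances $\lambda_i^3/G\ge\lambda^3/(4H)$. The unit ball of $\mathbb R^H$ has volume at most $(2\pi e/H)^{H/2}$. So $\Gamma\xi$ falls in any given ball of radius $2\rho$ with probability at most

$$(16e\rho^2/\lambda^3)^{H/2}.$$

Choose $\rho=\rho(d)$ so that this equals $e^{-5H}$.

Each $\xi(x)$ is standard normal. Hence there is a level $t=t(d)$ such that the truncation $\xi^t$ of $\xi$ to $[-t,t]$ satisfies $E\|\xi-\xi^t\|^2_{L_2(P_0)}\le\rho^2/2$. By Markov's inequality, with probability at least $1/2$ the vector $\Gamma\xi$ lies within distance $\rho$ of the bounded set $\{\Gamma\varphi:|\varphi|\le t\}$.

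Let $\Gamma\varphi_1,\dots,\Gamma\varphi_M$ be a maximal $\rho$-separated subset of this set. The balls of radius $2\rho$ around these points carry probability at least $1/2$. Therefore $M\ge e^{5H}/2\ge e^{4H}\ge e^G$.

Finally, put $h_i=(T\varphi_i-\int\varphi_i\,dP_0)/(2t)$. The first three properties are immediate. As the $\chi_i$ are orthogonal to the constants, $\|h_i-h_l\|_{L_2(P_0)}\ge\rho/(2t)$ for $i\ne l$. Since $|h_i-h_l|\le2$, we get $\|h_i-h_l\|_{L_1(P_0)}\ge\rho^2/(8t^2)$. ■

*The term $\sqrt{D_m/n}$.* Apply the lemma with $j=\lfloor m/2\rfloor$. Here $G\ge2$ because the support is infinite, and $D_m\le D_{3j}\le3^dG$ by (5). Let $\eta=\min\{1,\sqrt{G/(4n)}\}$.

The functions $f_i=f_0(1+\eta h_i)$ are densities in $\mathcal F(m,0)$, at mutual distances at least $c\eta$. The Kullback–Leibler divergence of $f_i$ from $f_0$ is at most the chi-square divergence, which is at most $\eta^2$. By Fano's inequality, the maximal risk of any estimator is at least

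$$\frac{c\eta}2\Big(1-\frac{n\eta^2+\log2}{\log M}\Big)\ge\frac{c\eta}6 .$$

This is at least a constant depending on $d$ times $\min\{1,\sqrt{D_m/n}\}$.

*The term $\delta$.* For any $R>n$ there are disjoint Borel sets $A_{i,0},A_{i,1}$, $1\le i\le R$, of positive measure. For $\epsilon$ uniform on $\{0,1\}^R$ let

$$f_\epsilon=1-\delta+\frac\delta R\sum_{i=1}^R\frac{I_{A_{i,\epsilon_i}}}{\mu(A_{i,\epsilon_i})}\in\mathcal F(m,\delta).$$

This is a mixture of $R+1$ components. Reveal, together with each observation, the index of the component that produced it. At least $R-n$ of the indices $1,\dots,R$ do not occur, and for each of them $\epsilon_i$ remains conditionally uniform. The two possible restrictions of $f_\epsilon$ to $A_{i,0}\cup A_{i,1}$ are at distance $2\delta/R$. So each such index contributes at least $\delta/R$ to the conditional expected loss.

Letting $R\to\infty$ shows that the minimax risk is at least $\delta$. The larger of the two lower bounds is at least $c_dr$. ■

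### 6.3. PROOFS OF SECTION 4

**PROOF OF PROPOSITION 2.**

Choose $p<r<q$ and $0<t<1$. Let $\mu$ give masses proportional to $x_i^{-r}$ to the points $x_i=t^i$, $0\le i\le R$. Let $(T_{ij})$ be the matrix of the operator, acting on the values at these points. Applying the operator to the indicator of $x_j$ gives

$$|T_{ij}|\le C\min\{(x_i/x_j)^{r/p},(x_i/x_j)^{r/q}\}.$$

The matrix $V_{ij}=T_{ij}x_j/x_i$ has the same rank. Its rows sum to one, because the function $x$ is fixed. Since $r/p-1>0>r/q-1$, its off-diagonal entries tend to zero as $t\to0$, uniformly over the admissible operators. For small $t$ it is strictly diagonally dominant, and so has rank $R+1$. ■

### 6.4. PROOFS OF SECTION 5

**PROOF OF THEOREM 4.**

*Existence.* Apply Theorem 1 to $\mu=(n+1)^{-1}\sum_i\delta_{x_i}$. Put $\theta_i=F(x_i)^p/(n+1)$, $\kappa_{ij}=\kappa(x_i,x_j)$ and

$$W_{ij}=\frac{K_m(x_i,x_j)}{n+1}=\theta_i^{1/p}\kappa_{ij}\theta_j^{1-1/p}.$$

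Condition R.1 is Theorem 1(i). By (8),

$$\sum_j|\kappa_{ij}|\theta_j\le\Lambda^{1/2},\qquad\sum_j\kappa_{ij}^2\theta_j\le1,\qquad\sum_i\theta_i\le N_{m+s}.$$

The first inequality yields R.2 as in the proof of Theorem 1(ii), whether or not the points are distinct.

For $p\le2$, R.3 follows from Theorem 1(iv) with $\varphi=1$. For $p>2$, the second inequality and $\kappa_{jj}=1$ give $\theta_j\le1$, so that $\theta_j^{2-2/p}\le\theta_j$. Hence $\sum_jW_{ij}^2\le\theta_i^{2/p}$, and R.3 follows from the third inequality.

From now on $W$ is the solution of least norm, which is unique by convexity. By uniqueness, permuting the points permutes its rows and columns. The set of pairs (points, solution) is closed and the solutions are uniformly bounded, so the least norm is a lower semicontinuous function of the points. Thus $W$ has a Borel graph, and it is Borel measurable.

(i) Let $(X_0,Y_0)$ be a further independent observation, and write $W=W(X_0,\dots,X_n)$. Let $\Delta$ be the diagonal part of $W$ and $W^\circ=W-\Delta$. Denote by $\mathbf Y$, $\mathbf g$ and $\mathbf q$ the vectors with coordinates $Y_i$, $g(X_i)$ and $q(X_i)$. For a random vector $\mathbf V$ put

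$$\|\mathbf V\|_*^p=\frac1{n+1}\sum_{i=0}^nE|V_i|^p .$$

By exchangeability, the left hand side in (i) equals $\|W^\circ\mathbf Y-\mathbf g\|_*$. By R.1, for $q\in\Pi_m$,

$$W^\circ\mathbf Y-\mathbf g=(W-I)(\mathbf g-\mathbf q)-\Delta\mathbf g+W^\circ(\mathbf Y-\mathbf g).$$

By R.2, the first term has norm at most $(1+\Lambda^{1/2})\|g-q\|_{L_p(P^X)}$. By R.3 and $|g|\le L$, the second has norm at most $L\rho_n$.

Given the regressors, the variables $Y_j-g(X_j)$ are independent and centered, and each ranges over an interval of length $2L$. Hence

$$E\Big[\Big|\sum_{j\ne i}W_{ij}(Y_j-g(X_j))\Big|^p\ \Big|\ X_0,\dots,X_n\Big]\le(\gamma_pL)^p\Big(\sum_jW_{ij}^2\Big)^{p/2}.$$

For $p\le2$ this holds with $\gamma_p=1$, by comparison with the variance. For $p>2$ it holds with a constant $\gamma_p$ depending only on $p$, by integrating Hoeffding's inequality. By R.3, the third term has norm at most $\gamma_pL\rho_n$. This proves (i) with $C_p=1+\gamma_p$.

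(ii) Write $Y=Y^L+(Y-Y^L)$, where $Y^L$ is the truncation of $Y$ to $[-L,L]$. Both the estimator and the regression function are linear in the response. By R.2, which also bounds $W^\circ$, and by Jensen's inequality, the second part contributes at most

$$(1+\Lambda^{1/2})\big(E|Y-Y^L|^p\big)^{1/p}$$

to $\|W^\circ\mathbf Y-\mathbf g\|_*$. The contribution of $Y^L$ tends to zero by (i), because $\rho_n\to0$ and polynomials are dense in $L_p(P^X)$ when $X$ is bounded. Let $n\to\infty$ and then $L\to\infty$. ■
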